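\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hm}{$\mathcal{H}$}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Off-Diagonal Rank Bounds under Every Ordering for the Gauss-Newton Hessian of a Randomly Perturbed Multilayer Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

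\begin{document}
\maketitle

\begin{abstract}
Hierarchical-matrix (\Hm-matrix) solvers for the Gauss-Newton Hessian (GNH) of a network with $N$ weights need an ordering of the weights under which the off-diagonal rank $r_o$ is much smaller than $N$. We determine the best possible rank, over all orderings and up to a constant factor, in two settings. The network has fixed depth at least three, input and hidden width $d$, a linear output layer and the squared loss. Its weights are arbitrary matrices of bounded norm plus a Gaussian perturbation of any fixed size. The \Hm-matrix has near lists of bounded length, as in the HSS and HODLR formats. First, take a monotone Lipschitz activation such as ReLU, $m\le d$ outputs, and any subexponentially large data set of norm $O(\sqrt d)$ whose second-moment matrix has $k$ eigenvalues of order at least $d/k$, with $k$ above a constant. Then a spectral error that is a small multiple of $d/k$ requires $r_o=\Omega(mk)$. For whitened data and $m=d$ this means $r_o=\Omega(N)$ and $\Omega(N^2)$ storage. Second, take one output, an activation such as softplus, and $n\ge Cd$ independent samples from a bounded, nondegenerate Lipschitz image of a Gaussian. Then the corresponding bound is $r_o=\Omega(\min\{n,N\})$. If also $n\le cN$, every \Hm-matrix preconditioner with $r_o<0.8n$ leaves a condition number that grows at least like the inverse of the damping. A global low-rank approximation matches both bounds.
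\end{abstract}

\section{Introduction}\label{s:intro}

Let $x_1^0,\dots,x_n^0\in\R^d$ be the inputs of a multilayer perceptron (MLP) with $L\ge3$ layers,
\begin{equation}\label{e:net}
h_i^\ell=W_\ell x_i^{\ell-1}+\mathsf b_\ell,\qquad x_i^\ell=s(h_i^\ell)\quad(1\le\ell<L),\qquad x_i^L=W_Lx_i^{L-1}.
\end{equation}
The activation $s$ acts entry by entry. The matrices $W_1,\dots,W_{L-1}$ are $d\times d$, and $W_L$ is $m\times d$ with $1\le m\le d$. There are $N=(L-1)d^2+md$ weights. The biases $\mathsf b_\ell$ are held fixed and may be zero.

\begin{definition}[Gauss-Newton Hessian]
Let $J_i\in\R^{m\times N}$ be the Jacobian of $x_i^L$ with respect to the weights, as computed by back-propagation. Let $J$ be the matrix obtained by stacking the blocks $J_i/\sqrt n$. The GNH matrix of the squared loss is
\[
H=J^TJ=\frac1n\sum_{i=1}^nJ_i^TJ_i .
\]
\end{definition}

Second-order training, pruning and Laplace approximations all lead to linear systems with $H$, which is too large to store. Chen, Reiz, Yu, Bungartz and Biros~\cite{chen} showed how to evaluate its entries quickly. They passed the entries to the GOFMM method~\cite{gofmm}, which reorders the weights and builds a hierarchical matrix (\Hm-matrix). If the off-diagonal blocks have numerical rank $r_o$, the result takes $O(Nr_o)$ storage and is factorized with $O(Nr_o^2)$ work. It can serve as a direct solver or as a preconditioner.

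This approach rests on two premises, which~\cite{chen} supports by experiments. One is that $r_o\ll N$ under a good ordering. The other is that a hierarchy can be much more accurate than one global low-rank approximation. This paper examines both premises as the hidden layers become wide. The difficulty is that the weights have no geometry. The ordering is chosen after seeing $H$, so a lower bound has to hold for all $N!$ orderings at once.

\subsection{Previous work}

The related work falls into three groups. The first concerns \Hm-matrix approximation for a given cluster tree~\cite{hackbusch}. For inverses of elliptic operators, geometry supplies the tree, and the ranks are polylogarithmic in the accuracy~\cite{bebendorf}. For general matrices there are now matrix-free algorithms with quasi-optimal or controlled error~\cite{amsel,bhatt,yesypenko}. They do not tell us whether a good tree exists.

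The second group gives obstructions. Engquist and Zhao~\cite{engquist} bound from below the rank of geometrically separated blocks of the Helmholtz Green's function. Like them, we count singular values by comparing matrix norms. Alman, Chu, Schild and Song~\cite{alman} prove conditional worst-case hardness for kernel matrices in high dimension.

The third group studies the curvature of networks. The rank and conditioning of the GNH have been analyzed, mainly for linear and shallow networks~\cite{singh,zhao}. Near the interpolation threshold, the smallest singular value of the whole Jacobian has been bounded at random initialization~\cite{bombari,montanari}. Other work identifies structure tied to a fixed partition of the weights: neuron-wise blocks with small entries between them~\cite{amari}, Kronecker factors (K-FAC)~\cite{kfac}, and couplings between layers~\cite{bolshim,rahimi}. We know of no earlier lower bound on the numerical off-diagonal rank of the GNH that holds under every ordering.

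\subsection{Contributions}

No such bound can hold for all weights. If every $W_\ell$ is the identity, then $H$ is block diagonal after a reordering. We therefore use smoothed analysis~\cite{spielman}: the weights are arbitrary matrices of bounded norm plus a small Gaussian perturbation. The depth and the size of the perturbation are fixed, and the constants $c$ and $C$ depend on them. Our \Hm-matrices have near lists of bounded length (Definition~\ref{d:hmat}), which includes the HSS format used in~\cite{chen}.

The benchmark is the truncated eigendecomposition. Since $\tr H\le Cmd$, rank $R$ gives spectral error at most $Cmd/R$ without any reordering. We show that reaching error $c\,md/R$ with an \Hm-matrix takes rank at least $cR$, in the following two cases.

\begin{itemize}
\item \emph{Arbitrary data} (Theorems~\ref{t:data} and~\ref{t:main}). Let $s$ be nondecreasing, Lipschitz and not constant. Take at most $e^{cd}$ inputs of norm $O(\sqrt d)$ whose second-moment matrix has $k\ge C$ eigenvalues of order at least $d/k$. Then the bound holds with $R=mk$. The data are not perturbed, and the unperturbed weights may have been trained on them. For an autoencoder ($m=d$) on whitened data ($k=d$), the rank is $\Omega(N)$ and the storage is $\Omega(N^2)$.

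\item \emph{One output} (Theorems~\ref{t:scalar} and~\ref{t:main}). Let $s'$ also be nondecreasing, Lipschitz and not constant, as for softplus. Take $n\ge Cd$ fresh samples from a bounded, nondegenerate Lipschitz image of a Gaussian. Then the bound holds with $R=\min\{n,N\}$, the largest rank that $H$ can have. If $n\le cN$, preconditioning fails too. For $r_o<0.8n$ and damping $\lambda$, the preconditioned condition number is at least $cd/(n\lambda)$, whereas $r_o=n$ represents the damped matrix exactly.
\end{itemize}

To see the idea, index the entries of $W_{L-1}$ by pairs $(a,b)$. Put $y=x^{L-2}$, $u=s'(h^{L-1})$ and $\Gamma=W_L^TW_L$, and write $\av{\cdot}$ for the average over the data. The chain rule gives
\begin{equation}\label{e:block}
H_{(a,b),(a',b')}=\Gamma_{aa'}\,\av{u_au_{a'}\,y_by_{b'}} .
\end{equation}
For fixed $(a,a')$ this is a multiple of a reweighted second-moment matrix of $y$. We show that all large submatrices of that $d\times d$ matrix have many large singular values, and that this holds simultaneously for all nondegenerate reweightings. The dependence of $u$ on $y$ then does no harm. A deterministic argument combines the $d^2$ blocks, so the proof for arbitrary data needs no union bound over orderings of the weights.

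\paragraph{Outline.}
Section~\ref{s:back} fixes the formats and the model. Section~\ref{s:blocks} bounds the singular values of submatrices of $H$. Section~\ref{s:hmat} draws the consequences for \Hm-matrices, and Section~\ref{s:concl} lists what remains open. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $X[I,I']$ for the submatrix with rows $I$ and columns $I'$. Singular values are in decreasing order, and $\sigma_t$ means $\sigma_{\lceil t\rceil}$.

\section{Background}\label{s:back}

\subsection{Hierarchical formats}

We use only the following property of an \Hm-matrix.

\begin{definition}\label{d:hmat}
Order the $N$ indices in any way and halve them recursively, so that level $p$ has $2^p$ clusters of size at most $2N/2^p$. A matrix $\tilde H$ is an \emph{\Hm-matrix with rank $r_o$ and near-list length $\Csp$} if the following holds for some ordering. Every cluster $I$ has a list of at most $\Csp$ clusters of its own level, itself included, and $\rank\tilde H[I,I']\le r_o$ for every cluster $I'$ of that level which is not on the list. We call such a pair $(I,I')$ \emph{far}.
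\end{definition}

The HSS and HODLR formats with leaves of size at most $2r_o$ have $\Csp=1$. The strongly admissible $\mathcal H$, $\mathcal H^2$ and fast multipole formats are included when their near lists are bounded. So is a block-diagonal matrix plus a low-rank matrix, with $r_o$ equal to the block size plus the rank. In each of these formats, a far block of rank $r$ takes at least $r^2$ stored numbers.

\subsection{Perturbed networks}

\begin{assumption}\label{a:model}
The activation $s$ is nondecreasing, $1$-Lipschitz and not constant, and $s'$ is a measurable version of its derivative with values in $[0,1]$. The weights are
\[
W_\ell=\bar W_\ell+\frac{\eta}{\sqrt d}\,G_\ell,\qquad \|\bar W_\ell\|\le K,\qquad\|\mathsf b_\ell\|\le K\sqrt d,
\]
where $0<\eta\le1\le K$, the $\bar W_\ell$ and $\mathsf b_\ell$ are deterministic, and the $G_\ell$ have independent standard Gaussian entries.
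\end{assumption}

ReLU, leaky ReLU, softplus, sigmoid and tanh satisfy this assumption. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $s,L,K,\eta$ and on the fixed parameters named in a statement, but never on $d,m,n,k$. We always take $d\ge C$. \emph{With high probability} means with probability at least $1-e^{-cd}$. The probabilistic tools are collected in the appendix.

With high probability all $\|G_\ell\|\le3\sqrt d$. On this event, inputs of norm at most $K\sqrt d$ give $\|h_i^\ell\|,\|x_i^\ell\|\le C\sqrt d$. The part of $J_i$ that belongs to $W_\ell$ is the Kronecker product of $(x_i^{\ell-1})^T$ with a matrix that has $m$ rows and norm at most $C$. Hence
\begin{equation}\label{e:trace}
\tr H\le Cmd .
\end{equation}
The eigendecomposition $H_r$ truncated at rank $r$ therefore satisfies
\begin{equation}\label{e:svd}
\|H-H_r\|\le Cmd/r,\qquad\|H-H_r\|_F\le Cmd/\sqrt r .
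\end{equation}

\subsection{Counting singular values}

Passing to a submatrix, or multiplying by an orthogonal projection, does not increase any singular value. We use Weyl's inequality $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$ and the bound $\sigma_j(X)\le\|X\|_F/\sqrt j$. Let $e_r(X)=(\sum_{j>r}\sigma_j(X)^2)^{1/2}$ be the Frobenius distance from $X$ to the matrices of rank at most $r$. Then
\begin{equation}\label{e:count}
\|X\|_F^2-r\|X\|^2\ \le\ e_r(X)^2\ \le\ \sigma_{r+1}(X)\,\|X\|_* .
\end{equation}

\section{Singular values of blocks of the GNH}\label{s:blocks}

This section first treats the second moments of one layer. It then turns to the GNH, for arbitrary data and for a single output.

\subsection{One perturbed layer}

The first lemma is a net argument of a standard kind~\cite{vershynin}. What matters later is that its failure probability is $e^{-ckd}$ rather than $e^{-cd}$.

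\begin{lemma}[Independent columns]\label{l:columns}
Fix $\alpha,\beta\in(0,1]$ and $B\ge1$, and let $k\ge C$ and $d'\le d$. Let $F$ have at least $\beta d$ columns $f_b(\gamma_b)$, where the maps $f_b:\R^k\to\R^{d'}$ are $\Lambda$-Lipschitz and the $\gamma_b$ are independent standard Gaussian vectors. Suppose that every $M_b=\E f_b(\gamma_b)\gamma_b^T$ satisfies $\sigma_{\alpha k}(M_b)\ge\alpha\Lambda$. Then
\[
\Pr\Big[\|F\|_F\le B\Lambda\sqrt{kd}\ \text{ and }\ e_{\lfloor ck\rfloor}(F)<c\Lambda\sqrt{kd}\Big]\le e^{-ckd}.
\]
\end{lemma}

\begin{proof}
Fix an orthogonal projection $P$ on $\R^{d'}$ whose kernel has dimension $j\le\alpha k/2$. The coordinates of $\gamma_b$ are orthonormal random variables, so Bessel's inequality gives
\[
\E\|Pf_b(\gamma_b)\|^2\ge\|PM_b\|_F^2\ge\alpha^3\Lambda^2k/2 .
\]
The quantity $\|PF\|_F$ is a $\Lambda$-Lipschitz function of the $\gamma_b$, so its variance is at most $\Lambda^2$. Its mean is therefore at least $3c_1\Lambda\sqrt{kd}$, where $c_1=\sqrt{\alpha^3\beta}/6$. By Gaussian concentration, $\|PF\|_F\ge2c_1\Lambda\sqrt{kd}$ except with probability $e^{-c_1^2kd/2}$.

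These projections have a $(c_1/B)$-net in the spectral norm with at most $(6B/c_1)^{jd}$ elements. For $j=\lfloor ck\rfloor$ with $c$ small, the bound holds on the whole net except with probability $e^{-c_1^2kd/4}$. If also $\|F\|_F\le B\Lambda\sqrt{kd}$, then $\|PF\|_F\ge c_1\Lambda\sqrt{kd}$ for every $P$. The minimum of $\|PF\|_F$ over $P$ is $e_j(F)$.
\end{proof}

Now let $z\in\R^d$ be the input of a layer. Here $\av{\cdot}$ may be the average with respect to any distribution of $z$, empirical or not. For a fixed $\theta\in(0,1]$ we assume
\begin{equation}\label{e:spread}
\|z\|\le K\sqrt d,\qquad\sigma_k\big(\av{zz^T}\big)\ge\theta d/k .
\end{equation}
Let $(\lambda_j,v_j)$ be the eigenpairs of $\av{zz^T}$ in decreasing order. Define the whitened vector $q$ and the probability measure $\nu$ by
\[
q=\big(\lambda_j^{-1/2}v_j^Tz\big)_{j\le k}\in\R^k,\qquad\nu(f)=\av{f\,\|q\|^2}/k .
\]
Then $\av{qq^T}=\Id$ and $\|q\|^2\le K^2k/\theta$. In particular,
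\begin{equation}\label{e:nu}
\nu(f)\le(K^2/\theta)\av f\qquad\text{for }f\ge0 .
\end{equation}
Let $h=Wz+\mathsf b$ and $y=s(h)$, with $W=\bar W+\eta G/\sqrt d$ as in Assumption~\ref{a:model}. For $T\subset\{1,\dots,d\}$ we write $y_T$ for the subvector.

\begin{lemma}[Blocks of second moments]\label{l:layer}
Fix $\beta\in(0,1]$ and assume \eqref{e:spread} with $k\ge C$. Outside an event of probability $e^{-ckd}$, the bound $\|G\|\le3\sqrt d$ implies
\[
\sigma_{ck}\big(\av{y_Ty_{T'}^T}\big)\ge cd/k\qquad\text{for all }T,T'\text{ with }|T|,|T'|\ge\beta d .
\]
\end{lemma}

\begin{proof}
We isolate $k$ Gaussian variables for each neuron, and then apply Lemma~\ref{l:columns} once on each side. Recall that $\|G\|\le3\sqrt d$ implies $\|h\|,\|y\|\le C\sqrt d$.

\paragraph{Splitting the perturbation.}
Put $\lambda_*=\theta d/k$. Since $\lambda_*\le\lambda_j$ for $j\le k$, row $b$ of $G$ can be realized as
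\[
g_b^0+\sum_{j\le k}(\lambda_*/\lambda_j)^{1/2}\gamma_{bj}v_j,
\]
where the $g_b^0$ are Gaussian, the $\gamma_b\in\R^k$ are standard Gaussian, and all these vectors are independent. Thus
\[
h_b=t_b+\epsilon\,\gamma_b^Tq,\qquad\epsilon=\eta\sqrt{\theta/k},
\]
where $t_b$ is a function of $z$ and $g_b^0$. Except with probability $e^{-kd/2}$ we have $\sum_b\|\gamma_b\|^2\le4kd$. Together with $\|G\|\le3\sqrt d$ this gives $\av{\|t\|^2}\le C_1d$. So it suffices to condition on values of the $g_b^0$ for which $\av{\|t\|^2}\le C_1d$. The $\gamma_b$ remain independent standard Gaussian vectors.

\paragraph{Mean slopes.}
Call $b$ \emph{regular} if $\av{t_b^2}\le2C_1/\beta$. At most $\beta d/2$ indices are not regular. After passing to subsets, we may assume that $T$ and $T'$ are disjoint, have size at least $\beta d/5$, and contain only regular indices. Define the function
\[
\mu_b(z)=\E\,s'(t_b+\epsilon\|q\|Z)\in[0,1],\qquad Z\sim\mathcal N(0,1).
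\]
Gaussian integration by parts gives $\E[y_b\gamma_b]=\epsilon\mu_bq$.

The set $\{\|q\|^2<k/20\}$ has $\nu$-measure at most $1/20$. By \eqref{e:nu} and Markov's inequality, so does $\{|t_b|>C\}$ when $b$ is regular and $C$ is large. Outside these two sets, $(t_b,\epsilon\|q\|)$ lies in a fixed compact subset of $\R\times(0,\infty)$. The function $(t,r)\mapsto\E s'(t+rZ)$ is continuous and positive there, so $\mu_b\ge a_0$ for a constant $a_0>0$.

For regular $b$ and $b'$ it follows that
\[
\av{\mu_b\mu_{b'}qq^T}\succeq a_0^2\big(\Id-\av{1_Aqq^T}\big)
\]
for a set $A$ with $\nu(1_A)\le3/20$. The subtracted matrix has trace at most $3k/20$, so at most $0.3k$ of its eigenvalues exceed $1/2$. Hence
\begin{equation}\label{e:slopes}
\sigma_{0.7k}\big(\av{\mu_b\mu_{b'}qq^T}\big)\ge a_0^2/2 .
\end{equation}

\paragraph{The neurons in $T$.}
Fix $T$, $T'$ and $b'\in T'$. Let $X_{b'}=\av{\mu_{b'}\,q\,y_T^T}$. Its column $b$ is
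\[
f_b(\gamma_b)=\av{\mu_{b'}\,q\,s(t_b+\epsilon\gamma_b^Tq)} .
\]
For every scalar function $g$ of the data, $\|\av{qg}\|^2\le\av{g^2}$. So $f_b$ is $\epsilon$-Lipschitz, and $\|X_{b'}\|_F^2\le\av{\|y_T\|^2}$. Also $\E f_b\gamma_b^T=\epsilon\av{\mu_b\mu_{b'}qq^T}$ and $\epsilon^2kd=\eta^2\theta d$.

By \eqref{e:slopes}, Lemma~\ref{l:columns} applies. Outside an event of probability $e^{-ckd}$, the bound $\av{\|y_T\|^2}\le Cd$ implies $e_j(X_{b'})^2\ge cd$, where $j=\lfloor c_2k\rfloor$. Since $X_{b'}$ has $k$ rows,
\begin{equation}\label{e:half}
\sigma_{j+1}(X_{b'})\ge c\sqrt{d/k}.
\end{equation}

\paragraph{The neurons in $T'$.}
Condition on $(\gamma_b)_{b\in T}$ such that $\av{\|y_T\|^2}\le Cd$ and \eqref{e:half} holds for all $b'\in T'$. Let $P_0$ project away the $\lfloor j/2\rfloor$ leading eigenvectors of $\av{y_Ty_T^T}$. The remaining eigenvalues are at most $Cd/k$, so
\[
\|P_0\av{y_Tg}\|^2\le C(d/k)\av{g^2}\qquad\text{for every }g .
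\]
Let $F=P_0\av{y_Ty_{T'}^T}$. Its column $b'$ is a $\Lambda$-Lipschitz function of $\gamma_{b'}$, with $\Lambda=C\epsilon\sqrt{d/k}$. The associated matrix $M_{b'}$ is $\epsilon P_0X_{b'}^T$. By \eqref{e:half} it has at least $j/2$ singular values above $c\Lambda$. If $\av{\|y\|^2}\le Cd$, then $\|F\|_F^2\le Cd^2/k$ and $\|F\|_*\le Cd$. Finally, $\Lambda^2kd$ is a constant multiple of $d^2/k$.

Lemma~\ref{l:columns} now gives $e_{\lfloor ck\rfloor}(F)^2\ge cd^2/k$, outside an event of probability $e^{-ckd}$. By \eqref{e:count}, $\sigma_{ck}(F)\ge cd/k$. There are at most $d\,4^d$ choices of $(T,T',b')$, and for $k\ge C$ a union bound finishes the proof.
\end{proof}

In \eqref{e:block} the data are weighted by $u_au_{a'}$, and these weights depend on $G$. We therefore extend the lemma to all weights at once, using Maurey's sampling argument~\cite{pisier}.

\begin{lemma}[All reweightings]\label{l:weights}
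Fix $\alpha,\beta\in(0,1]$. Let $\av{\cdot}$ be the average over $n\le e^{cd}$ points that satisfy \eqref{e:spread} with $k\ge C$. With high probability,
\[
\sigma_{ck}\big(\av{\omega\,y_Ty_{T'}^T}\big)\ge cd/k
\]
for all $\omega\in[0,1]^n$ with $\nu(\omega)\ge\alpha$ and all $T,T'$ with $|T|,|T'|\ge\beta d$.
\end{lemma}

\begin{proof}
Put $k_1=\lceil\alpha k/2\rceil$, $k_2=\lceil k_1/2\rceil$ and $p=\lceil Dk\rceil$, where the constant $D$ is chosen below. Call a $p$-tuple of data points \emph{admissible} if its empirical second-moment matrix has $k_2$-th eigenvalue at least $\alpha\theta d/(4k)$. This property does not involve $G$.

An admissible tuple satisfies \eqref{e:spread} with $k_2$ and $\alpha^2\theta/16$ in place of $k$ and $\theta$. Lemma~\ref{l:layer} applies to it, with a constant $c_3$ that does not depend on $D$. There are at most $n^p$ tuples. So, if $\log n\le cd$ with $c$ small in terms of $D$, then with high probability $\|G\|\le3\sqrt d$ and the conclusion of that lemma holds for every admissible tuple. Fix such a $G$.

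Let $\nu(\omega)\ge\alpha$. The matrix $\av{\omega qq^T}\preceq\Id$ has trace at least $\alpha k$, so at least $k_1$ of its eigenvalues are at least $\alpha/2$. The map $z\mapsto q$ has squared norm at most $k/(\theta d)$. Therefore
\[
\sigma_{k_1}\big(\av{\omega zz^T}\big)\ge\alpha\theta d/(2k).
\]
By \eqref{e:nu}, $\alpha\theta/K^2\le\av\omega\le1$.

Draw $p$ data points independently, with probabilities proportional to $\omega$. Their empirical second moments have means $\av{\omega zz^T}/\av\omega$ and $\av{\omega yy^T}/\av\omega$. Since $\|z\|,\|y\|\le C\sqrt d$, the two squared Frobenius errors have total expectation at most $Cd^2/p$. Choose a tuple for which both errors are at most $Cd/\sqrt p$. The $j$-th singular value of either error is then at most $Cd/\sqrt{Dkj}$.

For large $D$, Weyl's inequality shows that this tuple is admissible. Its $(T,T')$ block of second moments of $y$ thus has $\lceil c_3k_2\rceil$ singular values of size at least $c_3d/k_2$. For large $D$, a second use of Weyl's inequality shows that $\av{\omega y_Ty_{T'}^T}/\av\omega$ has at least half as many singular values of at least half that size.
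\end{proof}

\subsection{Arbitrary data}

Let $\mathcal W=\{1,\dots,d\}^2$ index the entries of $W_{L-1}$. For $I,I'\subset\mathcal W$, define the sections
\[
T_a=\{b:(a,b)\in I\},\qquad T'_a=\{b:(a,b)\in I'\}.
\]

\begin{theorem}[Arbitrary data]\label{t:data}
Let Assumption~\ref{a:model} hold. Let the $n\le e^{cd}$ inputs be deterministic, with
\[
\|x_i^0\|\le K\sqrt d,\qquad\sigma_k\Big(\frac1n\sum_ix_i^0(x_i^0)^T\Big)\ge\frac{\theta d}{k},\qquad C\le k\le d .
\]
Consider the inequality
\begin{equation}\label{e:large}
\sigma_{cmk}\big(H[I,I']\big)\ge cd/k .
\end{equation}
\begin{itemize}
\item[(a)] There is a $\delta>0$, depending only on $s,L,K,\eta,\theta$, such that the following holds with high probability for each fixed integer $Q$. Whenever at most $Q$ submatrices of $H$ cover all but $\delta N^2$ of its entries, one of them satisfies \eqref{e:large}.
\item[(b)] Suppose that $s'$ is bounded away from zero on bounded sets, and fix $\beta\in(0,1]$. With high probability, \eqref{e:large} holds for all $I,I'\subset\mathcal W$ with $|I|,|I'|\ge\beta d^2$.
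\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{l:layer} with $T=T'=\{1,\dots,d\}$ shows that \eqref{e:spread} passes from the input of a layer to its output, with $k$, $\theta$ and $K$ changed by constant factors. Apply this to the first $L-3$ layers and condition on them. After renaming the parameters, $z=x^{L-3}$ satisfies \eqref{e:spread}. Let $\nu$ be the associated measure, and let $y,u,\Gamma$ be as in \eqref{e:block}. Lemma~\ref{l:weights} applies to $y$.

\paragraph{Good pairs of neurons.}
Call $(a,a')$ \emph{$\alpha$-good} if
\[
\nu(u_au_{a'})\ge\alpha\qquad\text{and}\qquad\Gamma_{aa'}^2\ge\alpha m/d^2 .
\]
We first show that the second condition rarely fails. Let $w_a$ be the columns of $W_L$, and fix $\rho\in(0,1/2)$. We have $\|w_{a'}\|\ge\rho\eta\sqrt{m/d}$ except with probability $2\rho$. For $a\ne a'$, given $w_{a'}$, the variable $\Gamma_{aa'}=w_a^Tw_{a'}$ is Gaussian with standard deviation $\eta\|w_{a'}\|/\sqrt d$. So
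\[
\Pr\big[|\Gamma_{aa'}|<\rho^2\eta^2\sqrt m/d\big]\le3\rho .
\]
Changing one column affects at most $2d$ pairs. By McDiarmid's inequality, with high probability at most $5\rho d^2$ pairs have such a small entry.

We turn to the first condition. Let $\omega$ be the indicator of $\{\|y\|^2<c_4d\}$. If $\nu(\omega)\ge1/2$, Lemma~\ref{l:weights} gives $\tr\av{\omega yy^T}\ge cd$, which is impossible for small $c_4$. So the points with $\|y\|^2\ge c_4d$ have $\nu$-measure at least $1/2$.

Fix such a point and condition on the first $L-2$ layers. The coordinates of $h^{L-1}$ are independent Gaussian variables with standard deviation in $[c,C]$. At least half of them have mean in $[-C,C]$, and for these $\E u_a\ge c$. By Hoeffding's inequality and a union bound over the data, with high probability $d^{-1}\sum_au_a\ge c$ at all such points. Hence
\[
\frac1{d^2}\sum_{a,a'}\nu(u_au_{a'})=\nu\Big(\Big(\frac1d\sum_au_a\Big)^2\Big)\ge c .
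\]
Each term is at most $1$, so a constant fraction of the terms exceed a constant. Taking $\rho$ small, we obtain an $\alpha>0$, depending only on $s,L,K,\eta,\theta$, such that at least $\alpha d^2$ pairs are $\alpha$-good.

More is true under the hypothesis of (b). We have $\sum_a\av{(h_a^{L-1})^2}\le Cd$. By \eqref{e:nu} and Markov's inequality, all but $\rho d$ neurons satisfy $|h_a^{L-1}|\le C_\rho$ on a set of $\nu$-measure at least $3/4$. For two such neurons, $\nu(u_au_{a'})\ge c_\rho>0$. So all but $7\rho d^2$ pairs are $\alpha$-good, for an $\alpha$ that also depends on $\rho$.

\paragraph{Combining the blocks.}
Call an entry in \eqref{e:block} good if its pair $(a,a')$ is $\alpha$-good. Fix $\beta'>0$, and let $I,I'\subset\mathcal W$ be any sets for which $I\times I'$ contains at least $\beta'd^4$ good entries. We claim that \eqref{e:large} holds, on the event of Lemma~\ref{l:weights} with parameters $\alpha$ and $\beta'/2$.

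At least $\beta'd^2/2$ good pairs satisfy $|T_a|\,|T'_{a'}|\ge\beta'd^2/2$, and then both sections have size at least $\beta'd/2$. For these pairs the matrix
\[
B_{aa'}=\av{u_au_{a'}\,y_{T_a}y_{T'_{a'}}^T}
\]
has $\sigma_{c_5k}(B_{aa'})\ge c_5d/k$.

Let $P_a$ project away the $\lfloor c_5k/4\rfloor$ leading eigenvectors of $\av{y_{T_a}y_{T_a}^T}$, or all of them if there are fewer. The remaining eigenvalues are at most $Cd/k$. Define $P'_a$ from $T'_a$ in the same way, and put
\[
X=\diag(P_a)\;H[I,I']\;\diag(P'_a).
\]
The $(a,a')$ block of $X$ is $\Gamma_{aa'}P_aB_{aa'}P'_{a'}$. The two projections change $B_{aa'}$ by a matrix of rank at most $c_5k/2$. Therefore
\[
\|X\|_F^2\ge\frac{\beta'd^2}{2}\cdot\frac{\alpha m}{d^2}\cdot\frac{c_5k}{2}\Big(\frac{c_5d}{k}\Big)^2=c\,\frac{md^2}{k}.
\]

To bound the spectral norm, let $v=(v_a)_a$ be supported on $I$, with each $v_a$ in the range of $P_a$. Then
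\[
\|Jv\|^2=\Big\langle\Big\|\sum_aw_a\,u_a\,v_a^Ty_{T_a}\Big\|^2\Big\rangle
\le\|W_L\|^2\sum_a\av{(v_a^Ty_{T_a})^2}\le C\,\frac dk\,\|v\|^2 .
\]
The same holds for $I'$, so $\|X\|\le Cd/k$. Moreover $\|X\|_*\le\tr H\le Cmd$. For $r=\lfloor c_6mk\rfloor$ with $c_6$ small, \eqref{e:count} gives
\[
\sigma_{r+1}\big(H[I,I']\big)\ge\sigma_{r+1}(X)\ge\frac{cmd^2/k-r\,(Cd/k)^2}{Cmd}\ge c\,\frac dk .
\]
This proves the claim.

\paragraph{Choosing the submatrix.}
For (a), take $\delta=\alpha/(2L^2)$. There are at least $\alpha d^4$ good entries, and at most $\delta N^2\le\alpha d^4/2$ of them are uncovered. So one of the submatrices contains at least $\alpha d^4/(2Q)$ good entries. Apply the claim to its rows and columns in $\mathcal W$. For (b), take $7\rho=\beta^2/2$ and apply the claim with $\beta'=\beta^2/2$.
\end{proof}

\begin{remark}
The eigenvalue hypothesis says that a constant fraction of the energy of the data is spread over $k$ directions. It holds with $k=d$ for whitened data. It also holds for $k$ equally large clusters close to orthogonal centers of norm $\sqrt d$. Larger eigenvalues, such as the one produced by a nonzero mean, are allowed.
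\end{remark}

\subsection{A single output}

For $m=1$, Theorem~\ref{t:data} gives at most $cd$ singular values. To go further we use a standard model of generated data~\cite{seddik} and a smoother activation. Softplus and ELU both qualify.

\begin{theorem}[Single output]\label{t:scalar}
Let Assumption~\ref{a:model} hold with $m=1$, and let $s'$ also be nondecreasing, $1$-Lipschitz and not constant. Let $x_i^0=\Phi(\xi_i)$, where the $\xi_i$ are independent standard Gaussian vectors of any dimension, independent of the weights. Assume that $\Phi$ is $K$-Lipschitz, that $\|\Phi\|\le K\sqrt d$ everywhere, and that $\sigma_{\theta d}(\E\,\Phi\Phi^T)\ge\theta$. Let $n\ge Cd$ and fix $\beta\in(0,1]$. With high probability the following statements hold for all $I,I'\subset\mathcal W$ with $|I|,|I'|\ge\beta d^2$.
\begin{itemize}
\item[(a)] With $R=\min\{n,N\}$, we have $\sigma_{cR}(H[I,I'])\ge cd/R$.
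\item[(b)] Let $n\le cN$ and $I\cap I'=\emptyset$. For every symmetric positive definite $P$ with $\rank P[I,I']<0.8n$ and every $\lambda>0$,
\[
\kappa\big(P^{-1}(H+\lambda\,\Id)\big)\ge\frac{cd}{n\lambda},
\]
where $\kappa$ is the ratio of the largest eigenvalue to the smallest.
\end{itemize}
\end{theorem}

\begin{proof}
With high probability, all but $\beta d/2$ of the output weights satisfy $|w_a|\ge c/\sqrt d$. Remove the other neurons from $I$ and $I'$, which leaves sets of size at least $\beta d^2/2$. Put $\phi=u\otimes y$. Column $(a,b)$ of $J$ lists the values $w_a\phi_{ab}/\sqrt n$ on the data.

\paragraph{Second moments.}
Apply Lemma~\ref{l:layer} layer by layer to the distribution of $\Phi(\xi)$, starting from $k=\lceil\theta d\rceil$. In layer $L-1$ use the activation $s'$. Condition on weights for which these conclusions hold and all $\|G_\ell\|\le3\sqrt d$. From now on, $\E$ refers to the data.

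Let $U$ and $V$ be the covariance matrices of $u$ and $y$, and let $Z$ be their cross-covariance. A covariance differs from a second moment by a matrix of rank one. So, for all $T,T'$ of size at least $\beta d/4$,
\begin{equation}\label{e:UV}
\|U[T,T']\|_F^2\ge cd,\qquad e_1\big(V[T,T']\big)^2\ge cd .
\end{equation}
Put $\tilde u=u-\E u$, $\tilde y=y-\E y$ and
\[
\psi=\tilde u\otimes\tilde y-\E[\tilde u\otimes\tilde y],\qquad S=\E\,\psi\psi^T .
\]
The difference $\phi-\psi$ lies in a fixed subspace $\mathcal X$ of dimension at most $2d+1$. Both $u$ and $y$ are $C$-Lipschitz in $\xi$ and have norm at most $C\sqrt d$. Hence $\phi$ and $\psi$ are $C\sqrt d$-Lipschitz and have norm at most $Cd$.

\paragraph{Fourth moments.}
We expand $S$ in cumulants, as in~\cite{kfac}, and bound the remainder by iterating the Poincar\'e inequality, as in~\cite{kothari}. The centered vector $Y=(\tilde u,\tilde y)\in\R^{2d}$ is a $C$-Lipschitz image of a Gaussian. So
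\[
\Var f(Y)\le C\,\E\|\nabla f(Y)\|^2
\]
for polynomials $f$. Linear $f$ show that the covariance $\Xi$ of $Y$ has norm at most $C$. Quadratic $f$ then give $\Var(Y^TBY)\le C\|B\|_F^2$ for every matrix $B$. In particular $\|S\|\le C$.

The fourth cumulant is the symmetric tensor
\[
\mathcal C_{ijpl}=\E\,Y_iY_jY_pY_l-\Xi_{ij}\Xi_{pl}-\Xi_{ip}\Xi_{jl}-\Xi_{il}\Xi_{jp}.
\]
Fix $i$, and put
\[
f(Y)=\sum_{j,p,l}\mathcal C_{ijpl}\,(Y_jY_pY_l-3\,\Xi_{jp}Y_l),\qquad\Delta=\sum_{j,p,l}\mathcal C_{ijpl}^2 .
\]
Then $\E[Y_if(Y)]=\Delta$. Each derivative $\partial_lf=3\sum_{j,p}\mathcal C_{ijpl}(Y_jY_p-\Xi_{jp})$ is a centered quadratic form, so $\Var f(Y)\le C\Delta$. The Cauchy-Schwarz inequality gives $\Delta\le C\sqrt\Delta$. Summing over $i$, we obtain $\|\mathcal C\|_F^2\le Cd$.

By the definition of the cumulant,
\[
S_{(a,b),(a',b')}=U_{aa'}V_{bb'}+Z_{ab'}Z_{a'b}+\mathcal C_{a,\,d+b,\,a',\,d+b'} .
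\]
For fixed $(a,a')$, the middle term is a matrix of rank at most one. At least $\beta d/4$ of the sections $T_a$ have size at least $\beta d/4$, and the same holds for the sections $T'_a$. So \eqref{e:UV} yields
\begin{equation}\label{e:pop}
\|S[I,I']\|_F\ge\Big(\sum_{a,a'}U_{aa'}^2\,e_1\big(V[T_a,T'_{a'}]\big)^2\Big)^{1/2}-C\sqrt d\ \ge\ cd .
\end{equation}
Taking $I'=I$ and using $\|S\|\le C$, we also get $\tr S[I,I]\ge cd^2$.

\paragraph{Small samples.}
Let $n\le c_7d^2$, with $c_7$ small. We use the distances from each row to the preceding rows, as in~\cite{taovu}. Fix $I$. For any subspace $\mathcal V\subset\R^I$ of dimension at most $n$, we have $\dist(\phi_I,\mathcal V)\ge\dist(\psi_I,\mathcal V+\mathcal X_I)$, where $\mathcal X_I$ is the restriction of $\mathcal X$ to $I$. Therefore
\[
\E\dist(\phi_I,\mathcal V)^2\ge\tr S[I,I]-C(n+2d+1)\ge cd^2 .
\]
The distance is $C\sqrt d$-Lipschitz in $\xi$. So it is at least $c_8d$ except with probability $e^{-cd}$.

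Reveal the $n$ vectors $\phi_I(\xi_i)$ in turn, and discard each one that lies within $c_8d$ of the span of its predecessors. The probability of discarding $n/20$ or more is at most $2^ne^{-cdn/20}$. Since $n\ge Cd$, we may take a union bound over the at most $2^{d^2}$ sets $I$.

The $n'\ge0.95n$ remaining vectors, divided by $d$, form a matrix whose singular values $\tau_j$ satisfy
\[
\prod_{j\le n'}\tau_j\ge c_8^{\,n'},\qquad\sum_{j\le n'}\tau_j^2\le Cn .
\]
If $n/20$ of them were below $\rho<1$, the inequality $\tau\le e^{\tau^2}$ would bound the product by $\rho^{n/20}e^{Cn}$. This is impossible for a small constant $\rho$. Writing $J_I$ for the columns of $J$ in $I$, we conclude that
\[
\sigma_{0.9n}(J_I)\ge c\sqrt{d/n}.
\]
The same bound holds for $J_{I'}$.

The two corresponding left singular subspaces meet in a subspace $\mathcal F\subset\R^n$ of dimension at least $0.8n$. For $f\in\mathcal F$, put $v=J_I^+f$ and $v'=J_{I'}^+f$, where $+$ denotes the pseudoinverse. Then
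\[
J_Iv=J_{I'}v'=f,\qquad\|v\|^2+\|v'\|^2\le C(n/d)\|f\|^2 .
\]
It follows that $\|H[I,I']v'\|=\|J_I^Tf\|\ge c(d/n)\|v'\|$. The vectors $v'$ form a space of dimension at least $0.8n$, which proves (a) in this range.

If $\rank P[I,I']<0.8n$, there is a unit vector $f\in\mathcal F$ with $P[I,I']v'=0$. Extend $v$ and $v'$ by zeros. The quadratic form of $P$ takes the same value at $v+v'$ and at $v-v'$. The quadratic form of $H+\lambda\,\Id$ is at least $4$ at $v+v'$, and at most $C\lambda n/d$ at $v-v'$. This proves (b).

\paragraph{Large samples.}
Let $n>c_7d^2$, and let $\hat S$ be the empirical average of $\psi\psi^T$. Its Frobenius norm is a $Cd^{3/2}n^{-1/2}$-Lipschitz function of $(\xi_1,\dots,\xi_n)$. Also
\[
\E\|\hat S\|_F^2\le\|S\|_F^2+Cd^4/n\le Cd^2 .
\]
So $\|\hat S\|_F\le Cd$ with high probability.

For fixed $I,I'$, the inner product of $\hat S[I,I']$ with $S[I,I']$ is the empirical average of $\psi_I^TS[I,I']\psi_{I'}$. It too is $Cd^{3/2}n^{-1/2}$-Lipschitz, and its mean is at least $cd^2$ by \eqref{e:pop}. It is therefore at least half its mean except with probability $e^{-cnd}$. This allows a union bound over the at most $4^{d^2}$ pairs of sets. Since $\|S\|\le C$, for every integer $r\ge0$ we get
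\[
cd^2\le\|\hat S[I,I']\|_*\le C\sqrt r\,d+d^2\,\sigma_{r+1}\big(\hat S[I,I']\big).
\]
Hence $\sigma_{cd^2}(\hat S[I,I'])\ge c$. The empirical average of $\phi\phi^T$ differs from $\hat S$ by a matrix of rank at most $4d+2$, so it obeys the same bound with a smaller $c$. Restoring the factors $w_aw_{a'}$ gives $\sigma_{cd^2}(H[I,I'])\ge c/d$, which is (a).
\end{proof}

\section{\Hm-matrix approximation}\label{s:hmat}

This section translates the bounds on submatrices into bounds for solvers and preconditioners.

\subsection{Ranks under every ordering}

\begin{theorem}[Rank of \Hm-matrix approximations]\label{t:main}
Fix $\Csp$. Let $R=mk$ under the hypotheses of Theorem~\ref{t:data}, and let $R=\min\{n,N\}$ under those of Theorem~\ref{t:scalar}. Put $H_\lambda=H+\lambda\,\Id$. With high probability the following statements hold for all \Hm-matrices $\tilde H$ with rank $r_o$ and near-list length $\Csp$, under all orderings.
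\begin{itemize}
\item[(a)] If $r_o\le cR$, then for every $\lambda\ge0$,
\[
\|H_\lambda-\tilde H\|\ge c\,\frac{md}{R},\qquad\|H_\lambda-\tilde H\|_F\ge c\,\frac{md}{\sqrt R}.
\]
\item[(b)] If $r_o\le cR$, $0\le\lambda\le md/R$ and $(1-\varepsilon)H_\lambda\preceq\tilde H\preceq(1+\varepsilon)H_\lambda$, then $\varepsilon\ge c$.
\item[(c)] Under the hypotheses of Theorem~\ref{t:scalar}, let $n\le cN$. If $\tilde H$ is symmetric positive definite and $r_o<0.8n$, then $\kappa(\tilde H^{-1}H_\lambda)\ge cd/(n\lambda)$ for every $\lambda>0$.
\end{itemize}
\end{theorem}

\begin{proof}
At level $p$, the near pairs cover at most $2\Csp N^2/2^p$ entries, and at most $4^p$ far pairs cover the rest. Take $p$ to be a large constant.

In the first setting, apply Theorem~\ref{t:data}(a) to the far pairs, with $Q=4^p$. In the second setting, the far pairs cover at least half of $\mathcal W\times\mathcal W$. So one of them has at least $d^2/(2\cdot4^p)$ rows and as many columns in $\mathcal W$, and Theorem~\ref{t:scalar} applies to it. Its part (b) gives (c), because the clusters of a far pair are disjoint.

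In both settings we have found disjoint sets $I,I'$ with
\[
\rank\tilde H[I,I']\le r_o,\qquad\sigma_{c_0R}\big(H_\lambda[I,I']\big)\ge c_0\,md/R
\]
for a constant $c_0>0$. Put $E=H_\lambda-\tilde H$. If $r_o\le c_0R/2$, Weyl's inequality gives
\begin{equation}\label{e:err}
\sigma_j(E)\ge c_0\,md/R\qquad\text{for all integers }1\le j\le c_0R/2 .
\end{equation}
This proves (a).

In (b) we can write $E=H_\lambda^{1/2}DH_\lambda^{1/2}$ with $\|D\|\le\varepsilon$. Removing the leading $j$ eigenvectors from each outer factor changes $E$ by a matrix of rank at most $2j$. So, by \eqref{e:trace},
\[
\sigma_{2j+1}(E)\le\varepsilon\,\sigma_{j+1}(H_\lambda)\le\varepsilon\Big(\frac{Cmd}{j+1}+\lambda\Big).
\]
Take $j=\lfloor c_0R/8\rfloor$ and compare with \eqref{e:err}.
\end{proof}

\begin{remark}[Sharpness]
The matrix $H_r+\lambda\,\Id$ has off-diagonal rank at most $r$ under every ordering. By \eqref{e:svd}, it beats both tolerances in (a) when $r\ge CR$. So the least rank that reaches either tolerance is $\Theta(R)$. In (c), $H_\lambda$ itself has off-diagonal rank at most $n$.
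\end{remark}

\begin{remark}[Coarse preconditioners]\label{r:coarse}
In general, (b) cannot be strengthened to a large condition number. Suppose that $m=k=d$ and that the centered empirical covariances of $x^0,\dots,x^{L-1}$ have bounded norm. Let $\Pi$ project each row of each weight matrix onto the mean input of its layer. Then $\rank\Pi\le dL$ and $\|J(\Id-\Pi)\|\le C$. Hence $\Id+\Pi H\Pi$ is spectrally equivalent to $H+\Id$, and its off-diagonal rank is $O(\sqrt N)$. In this case a bounded condition number costs rank $O(\sqrt N)$, while a condition number close to one costs rank $\Omega(N)$.
\end{remark}

\subsection{Summary and contrast with related work}

Table~\ref{t:summary} collects the ranks. In every row, the freedom to reorder the weights and to use a hierarchy saves at most a constant factor in rank over the truncated eigendecomposition. When $R$ is of order $N$, some far block has rank $\Omega(N)$, and the formats of Section~\ref{s:back} store $\Omega(N^2)$ numbers.

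\begin{table}[ht]
\centering
\caption{Ranks needed to reach a spectral tolerance under Assumption~\ref{a:model}. The first two rows use the hypotheses of Theorem~\ref{t:data}, and the last two use those of Theorem~\ref{t:scalar}.}
\label{t:summary}
\medskip
\begin{tabular}{lccc}
\toprule
setting & tolerance & global low rank & best \Hm-matrix\\
\midrule
$m$ outputs, $k$ data directions & $cd/k$ & $O(mk)$ & $\Omega(mk)$\\
$m=d$, whitened data & $c$ & $O(N)$ & $\Omega(N)$\\
one output, $Cd\le n\le N$ & $cd/n$ & $n$ & $\Omega(n)$\\
one output, $n\ge N$ & $cd/N$ & $N$ & $\Omega(N)$\\
\bottomrule
\end{tabular}
\end{table}

These results do not contradict the experiments in~\cite{chen}. In the networks tested there, nearly all weights touch the input or the output layer. Our obstruction lies in a weight matrix between two wide hidden layers. Those experiments also measure the error relative to $\|H\|_F$, which a few large eigenvalues can dominate. In that measure, Theorem~\ref{t:main}(a) and \eqref{e:trace} give a lower bound of $c/\sqrt R$. The bound becomes a constant when $\|H\|_F=O(md/\sqrt R)$.

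The bounds are properties of $H$, so they apply to any compression algorithm, whether it uses entries~\cite{chen,gofmm} or matrix-vector products~\cite{amsel,bhatt}. They do not apply to K-FAC~\cite{kfac}. A Kronecker product can have off-diagonal rank of order $N$ and still need only $O(N)$ storage.

\section{Conclusions}\label{s:concl}

We have found the order of the off-diagonal rank of the GNH, under the best ordering, for perturbed wide networks of fixed depth with the squared loss. At the tolerances of Table~\ref{t:summary}, it is $mk$ for arbitrary data spread over $k$ directions. It is $\min\{n,N\}$ for one output with generated data and an activation like softplus. In the latter setting with $n\le cN$, a rank of at least $0.8n$ is needed even for a preconditioner whose quality does not depend on the damping.

Three extensions remain open. The first is to make the constants useful at practical widths. Ours are small, and they deteriorate quickly as the depth grows or the perturbation shrinks. The second is to allow near lists whose length grows with $N$, as GOFMM can. The third is to treat losses whose output Hessian depends on the data, such as cross-entropy, and to prove Theorem~\ref{t:scalar} for ReLU.

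\appendix
\section{Probabilistic tools}

We use the following standard facts; see~\cite{blm,vershynin}.

\begin{enumerate}
\item \emph{Gaussian concentration and the Poincar\'e inequality.} Let $\gamma$ be a standard Gaussian vector. For locally Lipschitz $f$, we have $\Var f(\gamma)\le\E\|\nabla f(\gamma)\|^2$. If $f$ is $\Lambda$-Lipschitz, then $\Pr[f(\gamma)-\E f(\gamma)\ge t]\le e^{-t^2/(2\Lambda^2)}$, and likewise for the lower tail.

\item \emph{Gaussian matrices.} A standard Gaussian matrix with at most $d$ rows and $d$ columns has norm at most $3\sqrt d$, except with probability $e^{-d/2}$.

\item \emph{Small balls.} For standard Gaussian $\gamma\in\R^m$, any $v\in\R^m$ and $0<\rho<1/2$, we have $\Pr[\|v+\gamma\|\le\rho\sqrt m]\le(\sqrt e\,\rho)^m\le2\rho$. For $m=1$ the probability is at most $\rho$.

\item \emph{McDiarmid's inequality.} Suppose that $f$ is a function of $p$ independent variables and that changing one of them changes $f$ by at most $\Delta$. Then $\Pr[f-\E f\ge t]\le e^{-2t^2/(p\Delta^2)}$. Hoeffding's inequality is the case of a sum.

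\item \emph{Nets.} A subset of the unit ball of a $D$-dimensional normed space contains a $\rho$-net of itself with at most $(3/\rho)^D$ points, for $0<\rho\le1$. In Lemma~\ref{l:columns} this is applied to $d'\times j$ matrices $U$ with orthonormal columns, together with $\|UU^T-U'U'^T\|\le2\|U-U'\|$.
\end{enumerate}

\end{document}
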